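# A Short Proof of the Convergence Theorem for Distributionally Robust Shortfall Risk Optimization, with Two Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Xu studied how the minimal distributionally robust shortfall risk responds to an approximation of the ambiguity set. For convex Lipschitz data on compact sets, their main theorem bounds the error of the optimal value linearly by the Hausdorff–Kantorovich distance between the ambiguity sets, once that distance is small. We prove such a bound under the same assumptions by testing the constraint at two explicit points. No error bound theorem, distance between feasible sets or duality is needed. The proof gives a sharp constant and a sharp, explicit range of validity. Two details of the original statement are false as printed, and we correct both. For an arbitrary Slater margin, the constant must account for the cash variable as well as the decision variable. Also, the outer limit of the optimal solution sets is contained in the limiting solution set but may be smaller. We show that equality holds for nearly optimal solutions with a suitable vanishing tolerance.

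**keywords** shortfall risk, ambiguity set, Kantorovich metric, Slater condition, quantitative convergence

## 1 Introduction

Utility-based shortfall risk measures a financial position by the least amount of cash that brings its expected loss down to a given level. The notion is due to Föllmer and Schied [1], and Giesecke et al. [2] discussed its sensitivity to large losses. Suppose that the underlying distribution is only known to belong to an ambiguity set $\mathcal P$. For a loss function $l$, a level $\lambda$ and a random loss $c(x,\xi)$, minimizing the worst-case shortfall risk over decisions $x\in X$ leads to

$$
\text{(DRSRP')}\qquad \min_{x\in X,\;t\in T}\ t\quad\text{s.t.}\quad \sup_{P\in\mathcal P}\mathbb E_P[l(c(x,\xi)-t)]\le\lambda, \tag{1.1}
$$

where the cash variable $t$ ranges over a compact interval $T$.

Guo and Xu [3] considered ambiguity sets $\mathcal P_N$, typically built from samples, which approximate a set $\mathcal P^*$. Write $\vartheta_N,S_N$ and $\vartheta^*,S^*$ for the corresponding optimal values and solution sets of (1.1), and $H_N$ for the Hausdorff distance between $\mathcal P_N$ and $\mathcal P^*$ under the Kantorovich metric. Their main result [3, Theorem 4.2] asserts, under Assumption 2.1 below, that if $H_N\to0$, then

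$$
|\vartheta_N-\vartheta^*|\le\frac{2D_XL\kappa}{\eta}H_N\quad\text{for large }N \tag{1.2}
$$

and

$$
\limsup_{N\to\infty}S_N=S^*. \tag{1.3}
$$

Here $L$ and $\kappa$ are Lipschitz moduli of $l$ and $c(x,\cdot)$, and $D_X$ is the diameter of $X$. The number $\eta>0$ is a margin by which a Slater point $(x_0,t_0)$ satisfies the constraint for $\mathcal P^*$. All our references to [3] concern the manuscript of February 20, 2018.

The proof in [3] applies the error bound of Robinson [8] to the limiting constraint, transfers the Slater condition to the approximate constraint, and applies the error bound again. This controls the Hausdorff distance between the feasible sets, which are then projected onto $T$. Since the error bound is applied on $X\times T$, the argument yields (1.2) with $D_{X\times T}$ in place of $D_X$. It also addresses only the inclusion "$\subset$" in (1.3). Neither discrepancy can be removed, because Example 4.1 violates both (1.2) and (1.3).

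Other arguments are known for related statements. Mohajerin Esfahani et al. [5, Lemma 3.4] used a Slater point to bound the effect of relaxing a robust convex constraint. That route goes through Lagrange duality and the classical bound on multipliers, for which see also Nedić and Ozdaglar [6]. For a single distribution and no decision variable, Prashanth and Bhat [7] and Gupte et al. [4] obtained Wasserstein estimates for shortfall risk. These assume that the slope of $l$ is bounded away from zero, which excludes functions such as $l(z)=\max\{z,0\}$ that are admitted in [3].

In this paper we compare the two optimal values directly. Moving a point towards a Slater point is an old device, and it is the idea behind [8]. Our observation is that two such moves, with weights fixed in advance, replace the whole comparison of feasible sets. The results, all under Assumption 2.1, are as follows.

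- We prove that $|\vartheta_N-\vartheta^*|\le(t_0-\vartheta^*)L\kappa H_N/\eta$ whenever $L\kappa H_N\le\eta$ (Theorem 3.1(i)). This gives the corrected form of (1.2) without the factor 2. If $D_X>0$, it also gives (1.2) as printed for all sufficiently small $\eta$ (Corollary 3.1). Neither the constant nor the threshold can be improved in general (Example 4.2).

- When $H_N\to0$, we prove the inclusion "$\subset$" in (1.3). Equality holds if $S^*$ is a singleton, and it always holds if $S_N$ is replaced by a suitable set of nearly optimal solutions (Theorem 3.1(ii)).

- If the two problems share the Slater point and margin, the estimate holds without any restriction on $H_N$ (Proposition 3.1).

The proofs use no result from the cited works.

We use the following notation. The diameter of a set $A$ is $D_A$, and $\limsup_N S_N$ is the set of limits of convergent sequences $w_{N_k}\in S_{N_k}$ with $N_k\to\infty$. The Borel probability measures on $\Xi\subset\mathbb R^k$ form the set $\mathscr P(\Xi)$, and $\delta_\xi$ is the point mass at $\xi$. An ambiguity set is a nonempty subset of $\mathscr P(\Xi)$. The Kantorovich metric $\mathsf{dl}_K(P,Q)$ is the supremum of $\mathbb E_P[h]-\mathbb E_Q[h]$ over 1-Lipschitz functions $h:\Xi\to\mathbb R$, and

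$$
\mathbb H_K(\mathcal P,\mathcal Q):=\max\Big\{\sup_{P\in\mathcal P}\inf_{Q\in\mathcal Q}\mathsf{dl}_K(P,Q),\ \sup_{Q\in\mathcal Q}\inf_{P\in\mathcal P}\mathsf{dl}_K(P,Q)\Big\}.
$$

Thus $H_N=\mathbb H_K(\mathcal P_N,\mathcal P^*)$.

## 2 Properties of the robust constraint

We begin with the hypotheses of [3] and two elementary facts about the constraint in (1.1).

**Assumption 2.1**

*(a) $X\subset\mathbb R^n$ and $\Xi\subset\mathbb R^k$ are nonempty and compact, and $X$ is convex.*

*(b) $l:\mathbb R\to\mathbb R$ is convex, nondecreasing, non-constant and $L$-Lipschitz, and $\lambda$ is interior to its range.*

*(c) Each $c(\cdot,\xi)$ is a continuous convex function on $X$, and each $c(x,\cdot)$ is $\kappa$-Lipschitz on $\Xi$, where $\kappa>0$.*

For an ambiguity set $\mathcal P$ and $w=(x,t)$, put

$$
g(w,\xi):=l(c(x,\xi)-t),\qquad v_{\mathcal P}(w):=\sup_{P\in\mathcal P}\mathbb E_P[g(w,\xi)]-\lambda .
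$$

The constraint in (1.1) then reads $v_{\mathcal P}(w)\le0$. The next facts are standard, and the argument in [3] starts from the same convexity property and uniform estimate.

**Proposition 2.1** *Let Assumption 2.1 hold and let $\mathcal P,\mathcal Q$ be ambiguity sets. Then, on $X\times T$,*

*(i) $v_{\mathcal P}$ is finite, convex and lower semicontinuous;*

*(ii) $|v_{\mathcal P}-v_{\mathcal Q}|\le L\kappa\,\mathbb H_K(\mathcal P,\mathcal Q)$.*

**Proof.** Part (i). For a fixed $\bar\xi\in\Xi$ we have $|c|\le\max_X|c(\cdot,\bar\xi)|+\kappa D_\Xi$, so $g$ is bounded on $X\times T\times\Xi$. It is continuous in $w$, and it is convex in $w$ because $l$ is convex and nondecreasing. Hence each $\mathbb E_P[g(\cdot,\xi)]$ is convex and, by dominated convergence, continuous. A supremum of such functions is convex and lower semicontinuous.

Part (ii). The function $g(w,\cdot)$ is $L\kappa$-Lipschitz. For $P\in\mathcal P$ and $Q\in\mathcal Q$, this gives

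$$
\mathbb E_P[g(w,\xi)]-\lambda\le v_{\mathcal Q}(w)+L\kappa\,\mathsf{dl}_K(P,Q).
$$

Take the infimum over $Q$ and the supremum over $P$, and then exchange $\mathcal P$ and $\mathcal Q$. □

**Remark 2.1** Two comments on the setting are in order.

(i) A Slater point always exists. Choose $x_0\in X$ and $z_0$ with $l(z_0)<\lambda$, and put $t_0:=\max_\Xi c(x_0,\cdot)-z_0$. Then $v_{\mathcal P}(x_0,t_0)\le l(z_0)-\lambda<0$ for every $\mathcal P$. As in [3], $T$ is taken to contain $t_0$.

(ii) We have made explicit two conventions of [3]. First, $T$ is introduced there as a compact set, and $X\times T$ is then treated as convex. Second, continuity of $c(\cdot,\xi)$ is inferred there from finiteness and convexity, which is valid when these hold on a neighbourhood of $X$. Our estimate of the optimal values does not use this continuity.

## 3 Approximation of (DRSRP')

We now compare the *limiting problem*, which is (1.1) with $\mathcal P=\mathcal P^*$, and the *approximate problem*, which is (1.1) with $\mathcal P=\mathcal P_N$. Abbreviate $v^*:=v_{\mathcal P^*}$ and $v_N:=v_{\mathcal P_N}$. Fix any $w_0=(x_0,t_0)\in X\times T$ and any $\eta>0$ such that

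$$
v^*(w_0)\le-\eta. \tag{3.4}
$$

In particular, $\vartheta^*\in T$ and $\vartheta^*\le t_0$. For $\tau\ge0$, let $S_N(\tau)$ be the set of feasible points $(x,t)$ of the approximate problem with $t\le\vartheta_N+\tau$.

**Theorem 3.1 (Optimal values and optimal solutions)** *Let Assumption 2.1 and (3.4) hold.*

*(i) If $L\kappa H_N\le\eta$, then the approximate problem is feasible and*

$$
|\vartheta_N-\vartheta^*|\le\Delta_N:=\frac{(t_0-\vartheta^*)L\kappa}{\eta}\,H_N. \tag{3.5}
$$

*(ii) If $H_N\to0$, then for every sequence $\tau_N\to0$ with $\tau_N\ge2\Delta_N$,*

$$
\emptyset\ne\limsup_{N\to\infty}S_N\subset S^*=\limsup_{N\to\infty}S_N(\tau_N). \tag{3.6}
$$

*In particular, (1.3) holds when $S^*$ is a singleton.*

**Proof.** Part (i). Put $s:=L\kappa H_N/\eta\in[0,1]$. Then $\Delta_N=s(t_0-\vartheta^*)$, and $|v_N-v^*|\le s\eta$ by Proposition 2.1(ii).

If $w$ is feasible for the limiting problem, convexity of $v^*$ gives

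$$
v_N\big((1-s)w+sw_0\big)\le(1-s)v^*(w)+sv^*(w_0)+s\eta\le0. \tag{3.7}
$$

If $w$ is feasible for the approximate problem, it gives

$$
v^*\Big(\frac{w+sw_0}{1+s}\Big)\le\frac{v_N(w)+s\eta+sv^*(w_0)}{1+s}\le0. \tag{3.8}
$$

Each test point lies in $X\times T$ and is therefore feasible for the other problem. Reading off its last coordinate and taking the infimum over $w$, we obtain

$$
\vartheta_N\le(1-s)\vartheta^*+st_0\qquad\text{and}\qquad(1+s)\vartheta^*\le\vartheta_N+st_0 .
$$

These are the two halves of (3.5).

Part (ii). Let $w=(x,t)$ be a limit of points $w_{N_k}\in S_{N_k}(\tau_{N_k})$. Part (i) gives $t=\vartheta^*$. Since $v^*(w_{N_k})\le L\kappa H_{N_k}\to0$, lower semicontinuity gives $v^*(w)\le0$. Hence $w\in S^*$.

Conversely, let $w\in S^*$. For large $N$, the test point in (3.7) is feasible for the approximate problem and has objective value $\vartheta^*+\Delta_N\le\vartheta_N+2\Delta_N$. It thus belongs to $S_N(\tau_N)$, and it tends to $w$ as $N\to\infty$. This proves the equality in (3.6).

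Finally, for large $N$ the approximate feasible set is nonempty and compact, so $\emptyset\ne S_N\subset S_N(\tau_N)$. The rest of (3.6) follows from the compactness of $X\times T$. □

Recovering all minimizers by means of a vanishing tolerance is a familiar idea in variational analysis; see [9, Theorem 7.31]. Here (3.7) supplies the tolerance explicitly.

The next corollary relates (3.5) to the constant in (1.2).

**Corollary 3.1** *Let Assumption 2.1 and (3.4) hold, and let $L\kappa H_N\le\eta$, as is the case for large $N$ when $H_N\to0$.*

*(i) We have*

$$
|\vartheta_N-\vartheta^*|\le\frac{D_TL\kappa}{\eta}H_N\le\frac{D_{X\times T}L\kappa}{\eta}H_N .
$$

*(ii) If $t_0-\vartheta^*\le2D_X$, then the inequality in (1.2) holds as printed.*

*(iii) If $D_X>0$, then it holds as printed with any sufficiently small margin $\eta'>0$ in place of $\eta$. The choice of $\eta'$ does not depend on $N$.*

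**Proof.** Part (i) follows from (3.5) because $t_0,\vartheta^*\in T$, and Part (ii) is immediate from (3.5). For Part (iii), take any $\eta'\in(0,\eta)$ with $\eta'(t_0-\vartheta^*)\le2D_X\eta$. Then $v^*(w_0)<-\eta'$ and $(t_0-\vartheta^*)/\eta\le2D_X/\eta'$. □

Thus, if $\eta$ in (1.2) means *some* Slater margin, the printed inequality is true whenever $X$ has more than one point. If it means *any* Slater margin, the inequality is true after $D_X$ is replaced by $D_{X\times T}$.

### 3.1 Extension

The Slater point in Remark 2.1(i) serves all ambiguity sets with the same margin. For such a point, the restriction on $H_N$ can be dropped.

**Proposition 3.1** *Let Assumption 2.1 and (3.4) hold, and suppose also that $v_N(w_0)\le-\eta$. Then (3.5) holds whatever the value of $H_N$.*

**Proof.** Inequality (3.8) does not require $s\le1$, so $\vartheta^*-\vartheta_N\le s(t_0-\vartheta^*)$. This settles the case $\vartheta_N\le\vartheta^*$. If $\vartheta_N>\vartheta^*$, exchanging the two problems gives

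$$
\vartheta_N-\vartheta^*\le s(t_0-\vartheta_N)\le s(t_0-\vartheta^*).\qquad\square
$$

For example, let $\mathcal P^*=\{P^*\}$, and let $\mathcal P_N$ be a Kantorovich ball of radius $r$ which contains $P^*$ with probability at least $1-\delta$. On that event, the triangle inequality gives $H_N\le2r$. Take $w_0$ as in Remark 2.1(i) and $\eta=\lambda-l(z_0)$. Then

$$
|\vartheta_N-\vartheta^*|\le\frac{2D_TL\kappa r}{\eta}
$$

with probability at least $1-\delta$. This is a confidence interval of the kind given in [3, Corollary 4.1(ii)], and it is valid at every sample size.

## 4 Examples

In both examples $0\in\Xi\subset[0,\infty)$. In that case $\mathsf{dl}_K(P,\delta_0)=\mathbb E_P[\xi]$, because every 1-Lipschitz $h$ satisfies $h(\xi)-h(0)\le\xi$, with equality for $h(\xi)=\xi$.

The first example shows that both corrections are necessary, even for Kantorovich balls and a linear loss function.

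**Example 4.1** Let $X=\Xi=[0,1]$, $T=[-8,8]$, $l(z)=z$, $\lambda=0$ and $c(x,\xi)=(1+x)\xi$. Assumption 2.1 holds with $L=1$ and $\kappa=2$, and $D_X=1$. Take

$$
\mathcal P^*=\{\delta_0\},\qquad\mathcal P_N=\{P\in\mathscr P(\Xi):\mathsf{dl}_K(P,\delta_0)\le1/N\}.
$$

Then $H_N=1/N$, $v^*(x,t)=-t$ and $v_N(x,t)=(1+x)/N-t$. Consequently,

$$
\vartheta^*=0,\quad S^*=[0,1]\times\{0\},\qquad\vartheta_N=1/N,\quad S_N=\{(0,1/N)\}.
$$

The outer limit of $S_N$ is the single point $(0,0)$, so (1.3) fails.

The point $w_0=(0,8)$ satisfies $v_{\mathcal P}(w_0)\le-7<-5$ for every ambiguity set, so $\eta=5$ is an admissible margin. With this margin, (1.2) reads $1/N\le4/(5N)$, which fails for every $N$. If $X$ is replaced by $\{0\}$, the optimal values are unchanged and $D_X=0$, so (1.2) fails for every $\eta$.

The second example shows that Theorem 3.1(i) is sharp.

**Example 4.2** Let $X=[0,1]$, $\Xi=[0,2]$, $T=[-2,2]$, $l(z)=\max\{z,0\}$, $\lambda=1$ and $c(x,\xi)=\xi$, so that $L=\kappa=1$. For $a\in(0,2)$, take

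$$
\mathcal P^*=\{\delta_0\},\qquad\mathcal P_N=\{(1-a/2)\delta_0+(a/2)\delta_2\}.
$$

Here $v^*(x,t)=\max\{-t,0\}-1$. Hence $\vartheta^*=-1$, condition (3.4) holds with $t_0=0$ and $\eta=1$, and $\Delta_N=H_N=a$. Moreover,

$$
v_N(x,t)=\begin{cases}a-t-1,&-2\le t\le0,\\ a(2-t)/2-1,&0\le t\le2.\end{cases}
$$

If $a\le1$, then $\vartheta_N=a-1$ and (3.5) is an equality. The constant therefore cannot be reduced, even for small $H_N$.

If $1<a<2$, then $\vartheta_N=2-2/a$ and

$$
\vartheta_N-\vartheta^*-\Delta_N=\frac{(a-1)(2-a)}{a}>0.
$$

Thus, without an additional hypothesis such as that of Proposition 3.1, the estimate (3.5) can fail as soon as $L\kappa H_N$ exceeds $\eta$.
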